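# A Minimax-optimal Algorithm for Online Sparse Linear Regression with Matching Lower Bounds under the Compatibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of online sparse linear regression (OSLR) under the compatibility condition. The learner reads $k$ of $d$ attributes before each prediction and $k_0\ge0$ more after it. The noise has variance $\sigma^2$, and the compatibility constant is $\delta_S$. When $d$ and the horizon $T$ exceed explicit polynomials and the noise is not too small, the minimax regret is
$$\tilde\Theta\left(\frac{\sigma^2k^2d}{\delta_S^4\,(k_0+1)}\right).$$
The lower bound holds for all algorithms, so the factor $k^2/\delta_S^4$ in the analyses of $\ell_1$ methods is unavoidable even with unlimited computation. The upper bound is attained in $O(k^2+(k+k_0)\ln d)$ amortized time per round, without linear programming. At any fixed confidence level, the regret is $(1+o(1))\sigma^2k\ln T$ as $T\to\infty$, and this constant is optimal. We also match upper and lower bounds on the estimation error for horizons up to order $d^2/(k+k_0)^2$.

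## 1. Introduction

Reading an attribute often has a price, such as a laboratory test or a request for private data. Online sparse linear regression, proposed by Kale (2014), models prediction under such a budget. In round $t$, an adversary fixes $x_t\in\mathbb R^d$. The learner selects at most $k$ attributes, reads them, and predicts a number $\hat y_t$. It then receives $y_t$. In $(k,k_0,d)$-OSLR it may afterwards select and read $k_0$ further attributes, and OSLR is the case $k_0=0$. The regret against a $k$-sparse vector $w$ is
$$\mathrm{Reg}(w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\langle w,x_t\rangle-y_t)^2 .$$

Without assumptions, no polynomial-time algorithm has regret $\mathrm{poly}(d)T^{1-\Omega(1)}$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$ (Foster et al., 2016). The problem becomes tractable when the labels come from a sparse vector $w^*$ and the design is regular. Kale et al. (2017) used the restricted isometry property (RIP). Ito et al. (2017) and Li et al. (2025) used the weaker compatibility condition.

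The bounds of Li et al. are the best known under this condition. They are quadratic in $d$, and for OSLR they also depend on $\sqrt T$ and on the smallest nonzero magnitude $h(w^*)$ in $w^*$. The lower bounds discussed there come from the full-information problem and grow only logarithmically in $d$. Li et al. posed three problems: avoiding linear programming for OSLR, finding a faster algorithm for $(k,k_0,d)$-OSLR, and proving tight lower bounds.

**Question.** *How does the minimax regret depend on $T,d,k,k_0,\sigma$ and $\delta_S$, and can it be attained without solving linear programs?*

### 1.1 Main Results

We answer the question with a new lower bound and a new algorithm, EG-OSLR. Write $\kappa^2=k/\delta_S^2$.

- For large $d$ and $T$, every algorithm suffers regret $\Omega(\sigma^2\kappa^4d/(k_0+1)+\sigma^2k\ln T)$ on some i.i.d. problem (Theorem 2).
- EG-OSLR matches this bound up to logarithmic factors for every $k_0\ge0$ (Theorem 1). Its per-round time is logarithmic in $d$, and its regret does not depend on $h(w^*)$.
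- For constant $\sigma$, the minimax estimation error is $\tilde\Theta(\kappa^2\sqrt{d/((k+k_0)T)})$ in the range of Theorem 3. In that range this confirms the conjecture of Li et al. that the full-information lower bound can be strengthened.

| Algorithm | $k_0$ | Regret | Per-round time |
|---|---|---|---|
| Ito et al. (2017) | $0$ | $O\big(\sqrt{kT}+\frac{d^8}{\delta_S^8k^3h(w^*)^7}\big)$ | $O(d)$ |
| DS-OSLRC (Li et al., 2025) | $0$ | $\tilde O\big(\sqrt T+\frac{k^2d^2}{\delta_S^8h(w^*)^2}\big)$ | $O(\mathrm{LP}_d/\sqrt T+k^2)$ |
| DS-POSLRC (Li et al., 2025) | $\ge3$ | $\tilde O\big(\frac{k^2d^2}{\delta_S^4k_0^2}\big)$ | $O(\mathrm{LP}_d)$ |
| **EG-OSLR** | $\ge0$ | $\tilde O\big(\frac{k^2d}{\delta_S^4(k_0+1)}\big)$ | $O(k^2+(k+k_0)\ln d)$ |
| **Lower bound** | $\ge0$ | $\Omega\big(\frac{k^2d}{\delta_S^4(k_0+1)}\big)$ | unlimited |

*Table 1: Regret under the compatibility condition, for i.i.d. instances and constant $\sigma$. $\mathrm{LP}_d$ is the time to solve a linear program of size $d$.*

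### 1.2 Technical Challenges and Contributions

The usual bandit lower bound hides one useful attribute among $d$. In regression, an attribute that is hard to distinguish from the right one also predicts almost as well, which makes exploration cheap. We instead hide a *pair* of attributes whose individual noises nearly cancel. Let each have weight $h$. Reading one of them leaves a squared prediction error of order $h^2$, but gives only $h^2/(\sigma^2\kappa^4)$ information. Reading both reveals the pair, but there are about $d^2$ pairs to try. The other $k-2$ coordinates make it costly to test many attributes at once.

The upper bound has three ingredients.

First, when the estimator has $\ell_1$ error $R$, we stop reading its smallest coordinates, up to total mass $2R$, and explore with the freed slots. This costs $O(R^2)$ per round. If no slot is freed, the support has been found. A counting argument shows that scales at which $w^*$ has no coordinate cost almost nothing.

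Second, we never estimate the covariance matrix, which is the source of the earlier $d^2$ terms. We estimate gradients only at the current iterate.

Third, compatibility gives no control outside its cone, so we must control the $\ell_1$ norm of the estimator accurately. We find a suitable norm bound by bisection. Each step compares penalized and unpenalized learners on the same rounds, which also allows the design to change over time.

### 1.3 Related Work

Cao et al. (2026) study OSLR without regularity assumptions. They prove an $\Omega(\sqrt{dT/(k(k+k_0))})$ lower bound and give exponential-time algorithms. With full observation, regret $\tilde O(k)$ is possible without compatibility (Gerchinovitz, 2013), and the known obstruction involving restricted eigenvalues is computational (Zhang et al., 2014). Our lower bound shows that limited observation makes this obstruction statistical.

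Murata and Suzuki (2018) obtain sample complexity linear in $d$ by reading the current support together with a block of other attributes. They assume restricted strong convexity and smoothness, need a budget larger than the sparsity, and do not charge for predictions made during training.

We use the exponentiated gradient method of Kivinen and Warmuth (1997), with gradient estimates in the style of Cesa-Bianchi et al. (2011) and Hazan and Koren (2012). Shrinking $\ell_1$ balls appear in Agarwal et al. (2012), and searching over a norm bound appears in van den Berg and Friedlander (2008). Our change of measure follows Auer et al. (2002). Shamir (2014) used a planted correlated pair for covariance estimation under information constraints. The $k\ln T$ lower bound uses the coding argument of Merhav and Feder (1995).

## 2. Notations and Preliminaries

### 2.1 Notations

For $A\subseteq[d]$, the vector $x(A)$ agrees with $x$ on $A$ and is zero elsewhere. Let $a_+=\max\{a,0\}$, and let $\mathcal F_t$ be the full history through round $t$. The adversary may choose $x_t$ using $\mathcal F_{t-1}$, but does not see the learner's random choices in round $t$. We assume $k\ge1$ and $k+k_0\le d$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors. Running times count arithmetic operations.

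### 2.2 Assumptions

**Assumption 1 (Realizable).** $y_t=\langle w^*,x_t\rangle+\eta_t$, where $\|x_t\|_\infty\le1$ and $\|w^*\|_1\le1$. The noise $\eta_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of everything that precedes it.

**Assumption 2 (Sparsity).** The support $S$ of $w^*$ has at most $k$ elements.

**Assumption 3 (Compatibility).** There are $\delta_S\in(0,1]$ and an integer $\tau\ge1$ such that, almost surely, every matrix $\Sigma_t=\frac1\tau\sum_{i=1}^{\tau}\mathbb E[x_{t+i}x_{t+i}^\top\mid\mathcal F_t]$ satisfies
$$\|v(S)\|_1^2\le\kappa^2\,v^\top\Sigma_tv\quad\text{whenever }\|v(S^c)\|_1\le\|v(S)\|_1,\qquad \kappa^2=k/\delta_S^2 .\tag{1}$$

This is the compatibility condition (van de Geer and Bühlmann, 2009) with the same cone as in Li et al. (2025). For i.i.d. instances we take $\tau=1$. For a deterministic sequence, it requires the condition on every $\tau$ consecutive instances.

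Li et al. instead impose the condition on prefixes of their exploration rounds. That does not imply Assumption 3, so Table 1 makes the comparison for i.i.d. instances. Our algorithm takes $\sigma$, $\delta_S$ and $\tau$ as inputs.

## 3. Algorithm

### 3.1 Overview of Algorithm

The algorithm runs in phases $s=0,1,\ldots$. Phase $s$ starts from an estimator $\hat w_s$ whose $\ell_1$ error should be at most $R_s=2^{-s}$.

Let $b_1\le\cdots\le b_k$ be the $k$ largest magnitudes in $\hat w_s$. Let $r_s$ be the largest $r\in\{0,\ldots,k\}$ with $b_1+\cdots+b_r\le2R_s$. Let $A_s$ index the $k-r_s$ largest magnitudes, and put
$$c_s=\hat w_s(A_s),\qquad K_s=\{i\in A_s:|\hat w_{s,i}|>R_s\},\qquad m_s=r_s+k_0 .$$

Every round of the phase reads $A_s$ before predicting. This leaves $m_s$ slots for exploration. If $r_s=0$, exploration ends. Otherwise the phase consists of $I=\lceil\log_2(48\kappa)\rceil$ calls to a procedure DUEL.

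### 3.2 Exploration

We omit the subscript $s$ from $R,A,c,m$. For a norm budget $B$, define the convex penalty $\psi_B(w)=R(\|w\|_1-B)_+$, with $\psi_\infty=0$. We use the subgradient $\partial\psi_B(w)=R\,\mathrm{sign}(w)\,\mathbb I[\|w\|_1>B]$.

DUEL$(B)$ runs several *copies* of the exponentiated gradient method. Each copy has a support $U$ that is partitioned into *blocks*.

- If $m\ge2$, the only support is $U=[d]$. It has $\lceil d/(m-1)\rceil$ blocks of size at most $m-1$.
- If $m=1$, the supports are $U=A\cup\{j\}$ for $j\notin A$. Each is a single block.

Each support has two copies, one with penalty $\psi=\psi_B$ and one with $\psi=\psi_\infty$. A *task* is a copy together with one of its blocks. The number $M$ of tasks satisfies $M\le6d/m$.

A copy stores $\theta\in\mathbb R^U$, initially zero. This defines a distribution $p(\varsigma,i)\propto e^{\varsigma\theta_i}$ on $\{\pm1\}\times U$ and an iterate
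$$w=c+u,\qquad u_i=4R\,\big(p(1,i)-p(-1,i)\big)\quad(i\in U),$$
with $u$ zero outside $U$.

In each round, we draw a task uniformly. Let $D$ be its block. We draw $(\varsigma,J)$ from the distribution $p$ of its copy and read the attributes in $A\cup D\cup\{J\}$. At most $m$ of them lie outside $A$. Set $X_t=4R\varsigma x_{t,J}$ and $e_t=y_t-\langle c,x_t\rangle$. For the drawn copy, put
$$g_t=M\big[(X_t-e_t)x_t+\partial\psi(w_t)\big](D),\qquad \hat\ell_t=M(X_t-2e_t)\langle u_t(D),x_t\rangle .$$
For all other copies, put $g_t=0$ and $\hat\ell_t=0$. Each copy updates $\theta_{t+1}=\theta_t-\lambda g_t$.

After $n$ rounds, the *score* of a copy is $\sum_t(\hat\ell_t+\psi(w_t))$. The *winner* is the copy with penalty $\psi_B$ that has the lowest score. DUEL$(B)$ *accepts* if this score exceeds the lowest score of an unpenalized copy by at most $100\Gamma$. It then outputs the winner's average iterate $\bar w=\frac1n\sum_tw_t$.

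### 3.3 Exploitation

A single ridge regression runs through all phases. In phase $s$, let $\phi_t=x_t(K_s)$ and $o_t=\langle c_s(A_s\setminus K_s),x_t\rangle$. For a parameter $\varepsilon\in(0,1/2]$, we predict
$$\hat y_t=o_t+\langle\beta_t,\phi_t\rangle,\qquad \beta_t=\arg\min_\beta\ \frac k\varepsilon\|\beta\|_2^2+\sum_{i<t}\big(y_i-o_i-\langle\beta,\phi_i\rangle\big)^2 .\tag{2}$$

### 3.4 Parameter Tuning

Let $\delta\in(0,1)$, and let $C_0$ be a sufficiently large universal constant. In phase $s$, set
$$G=13(R+\sigma),\qquad L_s=\ln\frac{56\,I\,d^2(s+1)^2}{\delta}.$$
Let $n$ be the smallest multiple of $\tau$ that satisfies the first relation below, and define $\lambda$ and $\Gamma$ by the other two:
$$n\ge C_0L_s\Big(\frac{M\kappa^4G^2}{R^2}+\tau^2\kappa^2\Big),\qquad \lambda=\frac1G\sqrt{\frac{L_s}{Mn}},\qquad \Gamma=\frac{4RL_s}{\lambda}.\tag{3}$$

> **Algorithm 1: EG-OSLR.** Set $\hat w_0=0$, and predict by (2) in every round. For $s=0,1,\ldots$:
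>
> 1. Compute $r_s,A_s,K_s,c_s$. If $r_s=0$, stay in this phase and read $A_s$ in all remaining rounds.
> 2. Set $B^-=\|\hat w_s\|_1-R_s$, $B^+=\|\hat w_s\|_1+3R_s$ and $\hat w_{s+1}=\hat w_s$.
> 3. Repeat $I$ times: run DUEL$(B)$ with $B=(B^-+B^+)/2$. If it accepts, set $B^+=B$ and $\hat w_{s+1}=\bar w$. Otherwise set $B^-=B$.

## 4. Main Results

### 4.1 $\ell_1$-norm Error Bound

**Lemma 1 (Estimation Error).** *Under Assumptions 1–3, with probability at least $1-\delta/2$, every phase $s$ that starts satisfies $\|\hat w_s-w^*\|_1\le2^{-s}$.*

### 4.2 Regret Bound of EG-OSLR

**Theorem 1 (Upper Bound).** *Let*
$$P=2+\Big\lceil\ln\Big(1+\frac T{\sigma^2}\Big)\Big\rceil,\qquad L=\ln\frac{56\,I\,d^2P^2}{\delta},\qquad H=\sum_{j=1}^{\min\{k,P\}}\frac1{j+k_0}.$$
*Under Assumptions 1–3, with probability at least $1-\delta$, EG-OSLR satisfies*
$$\mathrm{Reg}(w^*)\le(1+10\varepsilon)\,\sigma^2k\ln(1+T)+O\left(\frac k\varepsilon+IL\Big[\kappa^4d\Big(\sigma^2H+\frac1{k+k_0}\Big)+\tau^2\kappa^2\Big]\right).$$
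*Its amortized time per round is $O(k^2+(k+k_0)\ln d)$.*

Note that $H\le\min\{1+\ln k,\ P/(k_0+1)\}$. For OSLR with i.i.d. instances and constant $\sigma$, the bound is
$$O\Big(k\ln T+\frac{k^2d}{\delta_S^4}\,\ln(2k)\,\ln(2\kappa)\,\ln\frac{dI\ln T}{\delta}\Big).$$

### 4.3 Lower Bounds and Minimax Rates

An *i.i.d. problem* is a vector $w^*$ and a distribution of instances that satisfy Assumptions 1–3 with $\tau=1$. The lower bounds allow randomized algorithms, nonlinear predictions and unlimited computation. Below, $c$ and $C$ are positive universal constants.

**Theorem 2 (Lower Bounds).** *Let $\Xi=\kappa^4\max\{1,\sigma^2k^2\}$, and fix any algorithm.*

*(i) Suppose that*
$$k\ge2,\qquad \delta_S^2\le\tfrac12,\qquad \kappa^2\ge C,\qquad d\ge C(k+k_0)\,\Xi,\qquad T\ge\frac{d\,\Xi}{k_0+1}.\tag{4}$$
*Then on some i.i.d. problem, both in expectation and with probability at least $3/5$,*
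$$\mathrm{Reg}(w^*)\ge c\,\frac{\sigma^2k^2d}{\delta_S^4(k_0+1)} .$$

*(ii) If $T\ge T_0:=64k^3(1+\sigma^2)$, then on some i.i.d. problem, with probability at least $5/8$,*
$$\mathrm{Reg}(w^*)\ge\sigma^2k\ln(T/T_0)-5\sigma^2 .$$

Let $\mathrm{Reg}^*_T$ be the infimum of the values $V$ for which some algorithm has $\mathbb P[\mathrm{Reg}(w^*)\le V]\ge1/2$ on every i.i.d. problem.

**Corollary 1 (Minimax Regret).** *If (4) holds and $\sigma^2=\Omega\big(\frac{k_0+1}{k+k_0}\big)$, then*
$$\mathrm{Reg}^*_T=\tilde\Theta\Big(\frac{\sigma^2k^2d}{\delta_S^4(k_0+1)}\Big),$$
*and the minimax expected regret has the same order. For all fixed $d,k,k_0,\sigma,\delta_S$,*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}^*_T}{\ln T}=\sigma^2k .$$

**Theorem 3 (Minimax Estimation Error).** *Consider i.i.d. problems, and let $\mathcal R=\kappa^2\sqrt{d/((k+k_0)T)}$.*

*(i) If $k+k_0\ge3$, a variant of EG-OSLR outputs after $T$ rounds an estimator with $\|\hat w-w^*\|_1=O((1+\sigma)\mathcal R\sqrt{IL})$, with probability at least $1-\delta$.*

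*(ii) Let $k\ge2$, $\delta_S^2\le1/2$, $\kappa^2\ge32$ and $1\le T\le cd^2/(k+k_0)^2$. For every algorithm there is a problem on which $\|\hat w-w^*\|_\infty\ge c\min\{\sigma\mathcal R,\sigma,1/k\}$ with probability at least $1/2$.*

For constant $\sigma$ and $\mathcal R\le1/k$, the two bounds match up to logarithmic factors in every $\ell_p$ norm. Li et al. (2025) prove this upper rate only after a number of exploration rounds cubic in $d$. Theorem 3(i) holds for all $T$.

## 5. Conclusion and Future Work

In high dimension, the compatibility condition determines the minimax regret of OSLR up to logarithmic factors, and a first-order method attains it.

Three gaps remain. The logarithmic factors on the dimension term are not determined. The lower bound on that term needs $d$ to be polynomially large, and the estimation lower bound needs $T\lesssim d^2/(k+k_0)^2$. Outside these ranges the learner can inspect every pair of attributes, and the rates may differ. Finally, we do not know whether Theorem 1 holds for deterministic sequences that satisfy compatibility only on prefixes.

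## Appendix A. Technical Lemmas

Write $\Delta_t=\langle w^*,x_t\rangle-\hat y_t$, so that $\mathrm{Reg}(w^*)=\sum_t(\Delta_t^2+2\Delta_t\eta_t)$.

Let $a_t$ be determined before $\eta_t$, and let $\mu,\ell>0$. Markov's inequality for the Gaussian exponential martingale gives, with probability at least $1-e^{-\ell}$,
$$2\sum_ta_t\eta_t\le\mu\sum_ta_t^2+2\sigma^2\ell/\mu .\tag{5}$$

**Lemma 2.** *For every $w$ and $t$, with $v=w-w^*$,*
$$\|v\|_1\le2\kappa\sqrt{v^\top\Sigma_tv}+3\kappa(\|w\|_1-\|w^*\|_1)_+ .$$

*Proof.* Let $\gamma=(\|w\|_1-\|w^*\|_1)_+$. The triangle inequality gives $\|v(S^c)\|_1\le\|v(S)\|_1+\gamma$. Shrinking $v(S^c)$ therefore gives a vector $v'$ in the cone of (1) with $\|v-v'\|_1\le\gamma$. Since $\|x_t\|_\infty\le1$, the seminorm defined by $\Sigma_t$ is at most the $\ell_1$ norm. Applying (1) to $v'$ yields $\|v(S)\|_1\le\kappa(\sqrt{v^\top\Sigma_tv}+\gamma)$. Finally, $\|v\|_1\le2\|v(S)\|_1+\gamma$ and $\kappa\ge1$. ∎

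**Lemma 3.** *If $\|\hat w_s-w^*\|_1\le R_s$, then $\|c_s-w^*\|_1\le4R_s$ and $K_s\subseteq S$. If $r_s=0$, then $K_s=S$. If $r_s\ge1$, then some support used by DUEL contains $S\cup A_s$.*

*Proof.* We have $\|\hat w_s(S^c)\|_1\le R_s$. Hence $K_s\subseteq S$, and the mass of $\hat w_s$ outside its $k$ largest coordinates is at most $R_s$. Thus $\|c_s-\hat w_s\|_1\le3R_s$, which gives the first claim.

If $r_s\le1$, the maximality of $r_s$ forces $|\hat w_{s,i}|>R_s$ for every $i\in A_s$. So $A_s=K_s\subseteq S$. For $r_s=0$ this set has $k$ elements and equals $S$. For $r_s=1$ it misses at most one element of $S$, which handles $m_s=1$. If $m_s\ge2$, the support is $[d]$. ∎

**Lemma 4.** *Suppose $\|\hat w_s-w^*\|_1\le R$. Conditionally on the history at its start, a call to DUEL$(B)$ has the following properties with probability at least $1-14d^2e^{-L_s}$.*

*(a) It accepts if $B\ge\|w^*\|_1$.*

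*(b) If it accepts, then $\|\bar w-w^*\|_1\le R/4+3\kappa(B-\|w^*\|_1)_+$.*

*Proof.* Number the rounds of the call $1,\ldots,n$. Let $\mathbb E_t$ condition on $\mathcal F_{t-1}$ and $x_t$, and put $\xi_t=\eta_t/\sigma$ and $u^*=w^*-c$. For the analysis, let every copy draw its own $(\varsigma,J)$ in every round.

The residual $e_t$ is independent of the task. By Lemma 3,
$$\mathbb E_te_t=\langle u^*,x_t\rangle,\qquad 5R+2|e_t|\le G(1+|\xi_t|).\tag{6}$$
We use no other property of $e_t$. Steps 1–3 concern one fixed copy.

**Step 1: concentration.** Call a sequence $Y_t$ *admissible* if
$$Y_t=M\sum_D\mathbb I[\text{this copy and block $D$ are drawn}]\;Y_{t,D},$$
where the $Y_{t,D}$ are independent of the task and $\sum_D|Y_{t,D}|\le G(1+|\xi_t|)$. By (6), the sequences $g_{t,i}$, $\langle u_t,g_t\rangle/(4R)$ and $\hat\ell_t/(4R)$ are admissible, as are their negatives.

By (3), $\lambda MG\le1$ and $\lambda^2MG^2=L_s/n$. We also have $e^a\le1+a+\frac12a^2e^{|a|}$ and $\frac12\mathbb E[(1+|\xi_t|)^2e^{1+|\xi_t|}]\le5e^{3/2}<23$. Therefore
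$$\mathbb E_te^{\lambda Y_t}=1+\frac1M\sum_D\mathbb E_t\big[e^{\lambda MY_{t,D}}-1\big]\le1+\lambda\mathbb E_tY_t+\frac{23L_s}{n}.\tag{7}$$
By Markov's inequality, except with probability $e^{-L_s}$,
$$\lambda\sum_t(Y_t-\mathbb E_tY_t)\le24L_s .\tag{8}$$

Since $\mathbb E_tX_t=\langle u_t,x_t\rangle$,
$$\bar g_t:=\mathbb E_tg_t=\big[\langle w_t-w^*,x_t\rangle x_t+\partial\psi(w_t)\big](U),\qquad \mathbb E_t\hat\ell_t=\langle w_t-w^*,x_t\rangle^2-\langle u^*,x_t\rangle^2 .$$
Define
$$F=\sum_t\big[\langle w_t-w^*,x_t\rangle^2+\psi(w_t)\big]\ge0,\qquad F_0=\sum_t\langle u^*,x_t\rangle^2 .$$
The quantity $F_0$ is common to all copies. By (8),
$$|\text{score}-(F-F_0)|\le24\Gamma .\tag{9}$$

**Step 2: optimization.** Let $Z_t=\sum_{i\in U}2\cosh\theta_{t,i}$. Then $Z_{t+1}/Z_t=\sum_{\varsigma,i}p_t(\varsigma,i)e^{-\varsigma\lambda g_{t,i}}$. By (7), its conditional mean is at most $\exp(-\frac{\lambda}{4R}\langle u_t,\bar g_t\rangle+23L_s/n)$. So, except with probability $e^{-L_s}$,
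$$\ln\frac{Z_{n+1}}{Z_1}\le-\frac\lambda{4R}\sum_t\langle u_t,\bar g_t\rangle+24L_s .\tag{10}$$
Also $\ln Z_1\le L_s$. Applying (8) to each $\pm g_{t,i}$ gives
$$\ln Z_{n+1}\ge\|\theta_{n+1}\|_\infty\ge\lambda\Big\|\sum_t\bar g_t\Big\|_\infty-24L_s .$$
As $\|u^*\|_1\le4R$, these bounds imply $\sum_t\langle\bar g_t,w_t-w^*\rangle\le49\Gamma$. By convexity of $\psi$,
$$F\le49\Gamma\qquad\text{if }U\supseteq S\cup A\text{ and }\psi(w^*)=0 .\tag{11}$$

**Step 3: from prediction to estimation.** The update satisfies
$$\mathrm{KL}(p_t\|p_{t+1})=\frac\lambda{4R}\langle u_t,g_t\rangle+\ln\frac{Z_{t+1}}{Z_t}.$$
By (8) and (10), these terms sum to at most $48L_s$. Pinsker's inequality gives $\sum_t\|w_{t+1}-w_t\|_1^2=O(R^2L_s)$.

Split the call into windows of length $\tau$, and let $t'$ be the first round of the window containing $t$. By Cauchy–Schwarz,
$$\sum_t\|w_t-w_{t'}\|_1^2=O(\tau^2R^2L_s).\tag{12}$$

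For each window let $W=\sum_t\langle w_{t'}-w^*,x_t\rangle^2$, summed over its rounds. Then $0\le W\le W_0:=64\tau R^2$. Its mean given $\mathcal F_{t'-1}$ is $\tau q_{t'}$, where
$$q_{t'}=(w_{t'}-w^*)^\top\Sigma_{t'-1}(w_{t'}-w^*).$$
Since $e^{-a}\le1-a/2$ on $[0,1]$, the conditional mean of $e^{-W/W_0}$ is at most $e^{-\tau q_{t'}/(2W_0)}$. Hence, except with probability $e^{-L_s}$,
$$\sum_{t=1}^nq_{t'}\le2\sum_{\text{windows}}W+2W_0L_s=O(F+\tau^2R^2L_s),$$
where the last step uses (12).

For a copy with penalty $\psi_B$, apply Lemma 2 to each $w_{t'}$ and average:
$$\|\bar w-w^*\|_1\le\frac1n\sum_t\Big(2\kappa\sqrt{q_{t'}}+4\kappa\|w_t-w_{t'}\|_1+\frac{3\kappa\psi_B(w_t)}R\Big)+3\kappa(B-\|w^*\|_1)_+ .$$
By Cauchy–Schwarz, the first term is
$$O\Big(\kappa\sqrt{F/n}+\kappa\tau R\sqrt{L_s/n}+\kappa F/(nR)\Big).\tag{13}$$

**Step 4: the test.** We have used at most $2|U|+5\le7d$ events for each of at most $2d$ copies. Assume that all of them hold.

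By Lemma 3, (9) and (11), the lowest unpenalized score lies in $[-F_0-24\Gamma,\,-F_0+73\Gamma]$. If $B\ge\|w^*\|_1$, the winner's score is also at most $-F_0+73\Gamma$. This proves (a).

If the call accepts, (9) shows that the winner has $F\le197\Gamma$. By (3), $\Gamma/n\le4R^2/(\sqrt{C_0}\kappa^2)$ and $\kappa\tau\sqrt{L_s/n}\le C_0^{-1/2}$. So (13) is $O(RC_0^{-1/4})$, which is at most $R/4$ for large $C_0$. This proves (b). ∎

## Appendix B. Proof of Lemma 1

The claim holds for $s=0$. Suppose that it holds for $s$, and that the conclusions of Lemma 4 hold for all calls in phase $s$.

The first budget is $\|\hat w_s\|_1+R_s\ge\|w^*\|_1$, so it is accepted. The inequality $B^-\le\|w^*\|_1$ holds initially and is preserved by Lemma 4(a). The last accepted budget is the final $B^+$, and
$$B^+\le\|w^*\|_1+4R_s2^{-I}\le\|w^*\|_1+\frac{R_s}{12\kappa}.$$
Lemma 4(b) gives $\|\hat w_{s+1}-w^*\|_1\le R_s/2$. The total failure probability is at most $\sum_s14Id^2e^{-L_s}\le\delta/2$. ∎

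## Appendix C. Proof of Theorem 1

Work on the event of Lemma 1. In phase $s$,
$$y_t-o_t=\langle w^*,\phi_t\rangle+\rho_t+\eta_t,\qquad |\rho_t|\le E_s:=\|(w^*-c_s)(K_s^c)\|_1 .$$
By Lemma 3, $E_s\le4R_s$, and $E_s=0$ if $r_s=0$. We first bound $\sum_t\rho_t^2$, for which only phases with $r_s\ge1$ matter.

**Step 1: counting the costly phases.** A completed phase $s$ has at least $\sigma^24^s$ rounds, so at most $P$ phases start. In particular $L_s\le L$.

Let $a_1\le\cdots\le a_k$ be the $k$ largest magnitudes in $w^*$, including zeros if necessary. Put $\alpha_j=a_1+\cdots+a_j$ and $j_s=\max\{j\ge0:\alpha_j\le R_s\}$. Sorting magnitudes does not increase $\ell_1$ distances, so $b_1+\cdots+b_{j_s}\le2R_s$. Thus $r_s\ge j_s$.

Fix $j$, and consider the phases with $j_s=j$.

*Case 1: $j=k$, or $a_{j+1}>3R_s$.* The $k-j$ largest coordinates of $w^*$ have estimates of magnitude above $2R_s$. All other estimates have magnitude at most $2R_s$. Hence $r_s=j$, the set $A_s=K_s$ consists of those $k-j$ coordinates, and $E_s=\alpha_j\le R_s$. Over these phases, $\sum E_s^2/R_s^2\le4/3$.

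*Case 2: $j<k$ and $a_{j+1}\le3R_s$.* Then $R_s<\alpha_{j+1}\le4R_s$, which holds for at most two values of $s$. Over these phases, $\sum E_s^2/R_s^2\le32$.

We have $m_s\ge\max\{j_s,1\}+k_0$, and $j_s$ takes at most $\min\{k+1,P\}$ values. Therefore
$$\sum_s\frac{E_s^2}{m_sR_s^2}=O(H).$$
Since $\alpha_j\le j/k$, we also have $j_s\ge\lfloor kR_s\rfloor$, and so $m_s\ge R_s(k+k_0)/2$. This gives $\sum_sE_s^2/m_s=O(1/(k+k_0))$. Finally, $\sum_sE_s^2=O(1)$.

By (3), phase $s$ has $O\big(IL[\kappa^4(d/m_s)(1+\sigma^2/R_s^2)+\tau^2\kappa^2]\big)$ rounds. It follows that
$$\sum_t\rho_t^2=O(\mathcal B),\qquad \mathcal B:=IL\Big[\kappa^4d\Big(\sigma^2H+\frac1{k+k_0}\Big)+\tau^2\kappa^2\Big].$$

**Step 2: ridge regression.** Let $V_t=(k/\varepsilon)\mathrm{Id}+\sum_{i\le t}\phi_i\phi_i^\top$ and $\gamma_t=\phi_t^\top V_t^{-1}\phi_t\le\varepsilon$. All $\phi_t$ are supported on $S$. By Hadamard's inequality,
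$$\sum_t\gamma_t\le\ln\frac{\det V_T}{\det V_0}\le k\ln(1+T).$$

Completing the square shows that example $t$ raises the minimum of the objective in (2) by $(1-\gamma_t)(y_t-\hat y_t)^2$ (Zhdanov and Kalnishkan, 2013). Comparing the final minimum with $\beta=w^*$ gives
$$Q:=\sum_t(1-\gamma_t)(\Delta_t^2+2\Delta_t\eta_t)\le\frac k\varepsilon+\sum_t(\rho_t^2+2\rho_t\eta_t)+\sum_t\gamma_t\eta_t^2 .$$

Let $\ell=\ln(8/\delta)$, and note that $\sigma^2\ell=O(\mathcal B)$. We use four further events, each failing with probability at most $\delta/8$.

The conditional mean of $e^{\gamma_t\eta_t^2/(2\sigma^2)}$ is $(1-\gamma_t)^{-1/2}\le e^{(1+\varepsilon)\gamma_t/2}$. Hence $\sum_t\gamma_t\eta_t^2\le(1+\varepsilon)\sigma^2\sum_t\gamma_t+2\sigma^2\ell$. Together with (5) for $a_t=\rho_t$ and $\mu=1$, this yields
$$Q\le(1+\varepsilon)\sigma^2k\ln(1+T)+O(k/\varepsilon+\mathcal B).$$

Next, (5) for $a_t=-(1-\gamma_t)\Delta_t$ and $\mu=1/4$ yields
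$$\sum_t\Delta_t^2\le4Q+32\sigma^2\ell .\tag{14}$$
Finally, (5) for $a_t=\gamma_t\Delta_t$ and $\mu=1$ yields
$$\mathrm{Reg}(w^*)\le Q+\tfrac32\varepsilon\sum_t\Delta_t^2+2\sigma^2\ell\le(1+6\varepsilon)Q+O(\sigma^2\ell).$$
The regret bound follows because $(1+6\varepsilon)(1+\varepsilon)\le1+10\varepsilon$.

**Step 3: running time.** A round changes at most $k+k_0$ entries of one vector $\theta$. Store the values $\cosh\theta_i$ in a binary tree of partial sums. Sampling $J$ or changing one entry then takes $O(\ln d)$ time.

Since $u_i=8R\sinh(\theta_i)/Z$, maintaining $\sum_{i\notin A}|\sinh\theta_i|$ gives $\|w\|_1$ in $O(k)$ time. Scores are accumulated only when a copy changes. Coordinate sums for $\bar w$ are accumulated only when $\theta_i$ changes, using a running sum of $1/Z_t$. Starting and finishing a call costs $O(dk+d\ln d)$, which is amortized over its $n$ rounds.

The ridge regression involves at most $k$ coordinates and takes $O(k^2)$ time by the Sherman–Morrison formula. If more than $k$ coordinates ever appear, the event of Lemma 1 has failed, and we may predict zero from then on. ∎

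## Appendix D. Proof of Theorem 2

### D.1 A Planted Pair

Assume $k\ge2$, $d\ge2k$, $\delta_S^2\le1/2$ and $\kappa^2\ge32$. Let $\pi=8/\kappa^2\le1/4$ and $0<h\le\min\{\sigma,1/k\}$. Call the first $k-2$ attributes *anchors*, and call the remaining $d'=d-k+2$ attributes the *pool*.

For a pair $\{i,j\}$ in the pool, define the problem $\mathbb P_{ij}$ as follows. The anchors, a variable $z$, and variables $\omega_l$ indexed by the pool are uniform signs. They are independent, except that $\omega_j=\omega_i$ with probability $\pi$ and $\omega_j=-\omega_i$ otherwise. The pool attributes are
$$x_l=(z+\omega_l)/2 .$$
The vector $w^{ij}$ has weight $1/k$ on each anchor and weight $h$ on each of $i$ and $j$. With $\nu=(\omega_i+\omega_j)/2$, the label is
$$y=\frac1k\sum_{l\le k-2}x_l+hz+\zeta,\qquad \zeta=h\nu+\eta .\tag{15}$$

Assumptions 1 and 2 hold. Since $\mathbb E[\omega_i\omega_j]=-(1-2\pi)$, every $v\in\mathbb R^d$ satisfies
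$$\mathbb E\langle v,x\rangle^2\ge\sum_{l\le k-2}v_l^2+\frac\pi2(v_i^2+v_j^2)\ge\frac{\|v(S)\|_1^2}{k-2+4/\pi}\ge\frac{\|v(S)\|_1^2}{\kappa^2}.$$
So Assumption 3 holds, even without the restriction to a cone.

Define a reference law $\mathbb P_0$ in which all the signs are independent. The label is still given by (15), where $\zeta$ has the same marginal law as before but is independent of the signs.

The *transcript* contains the learner's random bits and, for each round, the anchors, $z$, $\zeta$, and the signs $\omega_l$ of the pool attributes that were read. It determines everything the learner sees. Let $q_t\le k$ be the number of pool attributes read before the prediction in round $t$.

**Lemma 5.** *Stop the game at a stopping time such that $\sum_t(q_t+k_0)\le N$ always holds. For any transcript events $\mathcal E_{ij}$, the average over pairs of $\mathbb P_0(\mathcal E_{ij})-\mathbb P_{ij}(\mathcal E_{ij})$ is at most*
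$$\frac{4(k+k_0)N}{d^2}+\frac{12h}{\sigma\kappa^2}\sqrt{\frac Nd}.\tag{16}$$

*Proof.* Under $\mathbb P_{ij}$, put $\mu(\zeta)=\mathbb E[\nu\mid\zeta]$. By symmetry this is also the conditional mean of $\omega_i$ and of $\omega_j$. Let $\mathbb Q_{ij}$ be the law in which, given $\zeta$, these two signs are independent with mean $\mu(\zeta)$, and everything else is as under $\mathbb P_0$.

The laws $\mathbb P_{ij}$ and $\mathbb Q_{ij}$ of one round agree once either $\omega_i$ or $\omega_j$ is omitted. Their transcript laws therefore agree outside the event $\mathcal C_{ij}$ that some round reads both attributes. Hence
$$\mathbb P_{ij}(\mathcal E_{ij})\ge\mathbb Q_{ij}(\mathcal E_{ij}\setminus\mathcal C_{ij})\ge\mathbb P_0(\mathcal E_{ij})-\mathbb P_0(\mathcal C_{ij})-\mathrm{TV}(\mathbb P_0,\mathbb Q_{ij}).$$
At most $(k+k_0)N/2$ pairs are ever read together. So the average of $\mathbb P_0(\mathcal C_{ij})$ is at most the first term of (16).

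For the total variation distance, expose each round by first revealing the anchors, $z$ and $\zeta$, and then the requested signs in order. By the chain rule, each reading of $i$ or $j$ contributes $\chi(\zeta)=-\frac12\ln(1-\mu(\zeta)^2)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb Q_{ij})$. Other readings contribute nothing.

Round $t$ reads at most $q_t+k_0$ pool attributes. Both $q_t$ and the event that round $t$ is played are independent of $\zeta_t$. So the average divergence is at most $(2N/d')\,\mathbb E\chi(\zeta)$. This remains true when the $k_0$ extra attributes are chosen using $y_t$.

Let $\varphi_0$ and $\varphi_\pm$ be the densities of $\mathcal N(0,\sigma^2)$ and $\mathcal N(\pm h,\sigma^2)$. The density of $\zeta$ is $f=(1-\pi)\varphi_0+\frac\pi2(\varphi_++\varphi_-)$, and $f\mu=\frac\pi2(\varphi_+-\varphi_-)$. Also $f(1-\mu^2)\ge f(1-|\mu|)\ge(1-\pi)\varphi_0$. Therefore
$$\mathbb E\chi\le\frac12\int\frac{(f\mu)^2}{f(1-\mu^2)}\le\frac{\pi^2}{8(1-\pi)}\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_0}=\frac{\pi^2\sinh(h^2/\sigma^2)}{2(1-\pi)}\le\frac{\pi^2h^2}{\sigma^2}.$$
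By the inequalities of Pinsker and Jensen, the average total variation distance is at most $(\pi h/\sigma)\sqrt{N/d'}$. This is at most the second term of (16). ∎

### D.2 Proof of Part (i)

Take $h=\min\{\sigma,1/k\}$, so that $h^2\Xi=\sigma^2\kappa^4$. Let $n=\lfloor10^{-5}d\,\Xi/(k_0+1)\rfloor\le T$. By (4), $n/k$ exceeds any prescribed constant when $C$ is large enough.

Stop at the first round $t^*$ with $\sum_{t\le t^*}(q_t+1)\ge n$. Then $t^*\le n$, and this sum is at most $2n$. Lemma 5 applies with $N=2n(k_0+1)$, and (16) is at most $1/10$.

**The cost under the reference law.** Put $\Delta^0_t=\frac1k\sum_{l\le k-2}x_{t,l}+hz_t-\hat y_t$. We claim that under $\mathbb P_0$, conditionally on the past and the selected set,
$$\mathbb P_0\big[(\Delta^0_t)^2\ge h^2(q_t+1)/8\big]\ge1/24 .\tag{17}$$

Suppose $q_t\le2$. With probability at least $1/4$, all pool attributes read before the prediction are zero. In that case $z_t$ is uniform and independent of the prediction and the anchors. So $|\Delta^0_t|\ge h$ with conditional probability at least $1/2$.

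Suppose $q_t\ge3$. At least $q_t-2$ anchors are unread. Their sum $Y$ is symmetric and independent of the other terms of $\Delta_t^0$. Since $\mathbb EY^4\le3(\mathbb EY^2)^2$, the Paley–Zygmund inequality gives $\mathbb P[Y\ge\sqrt{(q_t-2)/2}]\ge1/24$. The claim follows from symmetry, $h\le1/k$, and $(q_t-2)/2\ge(q_t+1)/8$.

Let $\iota_t$ indicate the event in (17). The conditional means of the terms of $\sum_{t\le t^*}(q_t+1)\iota_t$ sum to at least $n/24$. The associated martingale has variance at most $(k+1)n/2$. By Chebyshev's inequality, the sum is at least $n/48$ with probability at least $9/10$. Thus the transcript event
$$\mathcal E=\Big\{\sum_{t\le t^*}(\Delta_t^0)^2\ge h^2n/384\Big\}$$
has $\mathbb P_0(\mathcal E)\ge9/10$.

**The cost under a planted law.** By Lemma 5, some pair has $\mathbb P_{ij}(\mathcal E)\ge4/5$. Under this law $\Delta_t=\Delta_t^0+h\nu_t$, so $\Delta_t^2\ge\frac12(\Delta_t^0)^2-h^2\nu_t^2$.

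By Markov's inequality, $\sum_{t\le n}\nu_t^2\le10\pi n$ with probability at least $9/10$. For large $C$ we have $10\pi\le1/1536$. Hence, with probability at least $7/10$,
$$\sum_{t\le T}\Delta_t^2\ge h^2n/1536 .$$
This proves the bound in expectation, because $\mathbb E\,\mathrm{Reg}(w^*)=\mathbb E\sum_t\Delta_t^2$.

Now apply (5) with $a_t=-\Delta_t$, $\mu=1/2$ and $\ell=\ln10$. With probability at least $3/5$,
$$\mathrm{Reg}(w^*)\ge\frac{h^2n}{3072}-10\sigma^2\ge c\,\frac{\sigma^2\kappa^4d}{k_0+1}.\qquad∎$$

### D.3 Proof of Part (ii)

Let $x_t$ be uniform on $\{\pm1\}^d$, which satisfies (1). Put $a=4\sqrt{k(1+\sigma^2)/T}$. Let $\mathcal W$ consist of the vectors supported on $[k]$ whose first $k$ entries are multiples of $a$ in $(0,1/k]$. Then $|\mathcal W|\ge(2ka)^{-k}=(T/T_0)^{k/2}$.

Let $\tilde w$ be obtained by rounding each $\frac1T\sum_ty_tx_{t,i}$, for $i\le k$, to a multiple of $a$. Chebyshev's inequality and a union bound give $\mathbb P_w[\tilde w\ne w]\le1/4$ for every $w\in\mathcal W$.

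Let $\mathbb Q$ be the law of the game when $y_t\sim\mathcal N(\hat y_t,\sigma^2)$. Then $d\mathbb P_w/d\mathbb Q=\exp(\mathrm{Reg}(w)/(2\sigma^2))$. Consequently,
$$\frac1{|\mathcal W|}\sum_w\mathbb P_w\Big[\tilde w=w,\ \mathrm{Reg}(w)\le2\sigma^2\ln\frac{|\mathcal W|}8\Big]\le\frac18\sum_w\mathbb Q[\tilde w=w]\le\frac18 .$$
So for some $w$, with probability at least $5/8$, the regret exceeds $2\sigma^2\ln(|\mathcal W|/8)\ge\sigma^2k\ln(T/T_0)-5\sigma^2$. ∎

## Appendix E. Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* The order of $\mathrm{Reg}^*_T$ follows from Theorem 2(i) and from Theorem 1 with $\delta=\varepsilon=1/2$, using $H\le P/(k_0+1)$.

For the expected regret, take $\delta=1/T$ and clip the predictions to $[-1,1]$. Clipping does not affect the updates, cannot increase $\Delta_t^2$, and ensures $\Delta_t^2\le4$. The upper bound then follows from (14) and the bound on $Q$.

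For the limit, fix all parameters except $T$. Then $H=O(1)$ and $L=O(\ln\ln T)$. Theorem 1 gives $\limsup\mathrm{Reg}^*_T/\ln T\le(1+10\varepsilon)\sigma^2k$ for every $\varepsilon\in(0,1/2]$. Theorem 2(ii) gives the matching lower limit. ∎

*Proof of Theorem 3.* (i) Modify EG-OSLR so that it never ends exploration, no longer reserves slots for $A_s$, and predicts zero. In each round, independently draw an index $J'$ with probability $|c_{J'}|/\|c\|_1$, read it, and use
$$e_t=y_t-\|c\|_1\,\mathrm{sign}(c_{J'})\,x_{t,J'}.$$
If $c=0$, use $e_t=y_t$. Take $m=k+k_0-1\ge2$ and $G=13(1+\sigma)$.

Each round reads at most $k+k_0$ attributes. Since $\|c\|_1\le2$, property (6) holds. So Lemmas 4 and 1 remain valid.

By (3), phases $0,\ldots,s$ take $O\big(IL\kappa^4(1+\sigma)^24^sd/(k+k_0)\big)$ rounds in total. If round $T$ lies in phase $s$, we output $\hat w_s$. Its error is at most $2^{-s}=O((1+\sigma)\mathcal R\sqrt{IL})$.

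(ii) Use the planted problems with $h=\min\{\sigma\mathcal R/100,\sigma,1/k\}$ and $N=(k+k_0)T$. For small $c$, the condition on $T$ implies $d\ge2k$ and makes (16) at most $1/4$.

The events $\{\|\hat w-w^{ij}\|_\infty<h/2\}$ are disjoint, and there are at least six of them. Their average probability under $\mathbb P_0$ is therefore at most $1/6$. Applying Lemma 5 to their complements gives a pair with
$$\mathbb P_{ij}\big[\|\hat w-w^{ij}\|_\infty\ge h/2\big]\ge\tfrac56-\tfrac14>\tfrac12 .\qquad∎$$
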